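\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tr}{{\rm tr}}
\newcommand{\var}{{\rm var}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\prob}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{\bf Homogeneity of multinomial populations divided into groups: necessary and sufficient conditions for a normal null distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Consider two categorical populations, both divided into groups, and the hypothesis that their distributions agree in every group. Alba-Fern\'andez, Jim\'enez-Gamero and Ariza-L\'opez test it with a sum of $U$-statistics. They obtain a normal null limit for many groups, a fixed number of categories, comparable sample sizes and probability vectors bounded away from degeneracy. This paper determines exactly when that limit holds. The samples are only required to be independent and of size at least two, and the groups may carry arbitrary nonrandom positive weights. For the statistic studentized with the pooled variance estimator, asymptotic normality is shown to be equivalent to an explicit condition on the sample sizes and probabilities, and also to a condition on the pooled counts. The statistic divided by its true standard deviation is characterized by a second, strictly stronger condition. Each condition comes with a Berry--Esseen bound having an absolute constant. Under the original assumptions the error is $O(k^{-1/2})$ for $k$ groups, and this order cannot be improved.

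\section{Introduction}

\subsection{Motivation}

Two populations may answer a question in the same proportions overall and still differ within age groups or provinces. To detect this, one compares them in all the groups at once. The data are independent vectors
\[
(n_{ir1},\ldots,n_{ird_r})^\top\sim\mathcal M(n_{ir};\bpi_{ir}),\qquad i=1,2,\quad 1\le r\le k,
\]
where group $r$ has $d_r\ge2$ categories, and the null hypothesis is
\[
H_0:\ \bpi_{1r}=\bpi_{2r}\ (=:\bpi_r),\qquad 1\le r\le k.
\]

The statistic of Alba-Fern\'andez, Jim\'enez-Gamero and Ariza-L\'opez \cite{AJA} adds up unbiased estimators of $\|\bpi_{1r}-\bpi_{2r}\|^2$. Their Theorem 1 gives a normal null limit as $k\to\infty$. It assumes a fixed number of categories, sample sizes that are at least four and all of the same order, and $\tr(\Sigma_r^2)>\delta>0$ for all $r$, where $\Sigma_r={\rm diag}(\bpi_r)-\bpi_r\bpi_r^\top$. Three variance estimators then yield their Tests 1--3.

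These assumptions exclude common situations. Provinces differ greatly in size, one population may be much harder to sample than the other, an outcome may be rare, and the categories may outnumber the observations. The normal approximation survives in some of these cases and fails in others. We find the exact boundary, both for the statistic in Theorem 1 of \cite{AJA} and for the statistic of Test 3, and we bound the error of the approximation.

\subsection{Related work}

For a single group with many categories, sufficient conditions for asymptotic normality were given by Plunkett and Park \cite{PP}. Cai, Ke and Turner \cite{CKT} gave such conditions for the comparison of several high-dimensional multinomial populations. The hypothesis $H_0$ is also one of conditional independence. Sums of $U$-statistics for that problem are studied in \cite{CDKS,KNBW}, which concern sample complexity and permutation calibration. Tian, Yang and Ding \cite{TYD} prove a Berry--Esseen bound for stratified permutations with arbitrary stratum sizes. Their statistics are linear, whereas ours is quadratic.

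With known variance, our statistic is a degenerate $U$-statistic. De Jong's theorem \cite{dJ} and its Berry--Esseen versions \cite{Do,PS} therefore give sufficient conditions of fourth-moment type. The upper bound in Theorem \ref{known} is of that kind. The main contributions here are the necessity statements and the criterion for the studentized statistic, which covers cases where the variance estimator is not ratio consistent.

Converse results are available for sums normalized by the root of their sum of squares. They are due to Gin\'e, G\"otze and Mason \cite{GGM} for identically distributed terms, and to Li, Liu, Shao, Shi and Xu \cite{LLSSX} for independent triangular arrays. They do not apply here, because Test 3 normalizes by a conditional variance. Its null law is thus a mixture of standardized laws, and in general such a mixture can be normal although none of its components is. As in \cite{GGM}, we extract necessity from the moments of the limit. The step specific to this problem is an exact formula for the conditional third moment, which identifies its sign for every table.

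For the upper bounds we use the exchangeable pair inequality of Shao and Zhang \cite{SZ}, with transpositions inside a random group as in \cite{TYD}. The resulting variances are controlled by a Poincar\'e inequality, a standard device in Stein's method.

\subsection{Outline}

Section \ref{stat} defines the statistic, and Section \ref{null} states the results. Section \ref{designs} applies them to three designs, and Section \ref{concl} concludes. Auxiliary results and all proofs are in the Appendix.

The following notation is used. We write $(x)_s=x(x-1)\cdots(x-s+1)$. The norm of a matrix is its operator norm. The letters $c$ and $C$ denote positive absolute constants, $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The variable $Z$ is standard normal with distribution function $\Phi$, and
\[
\rho(X)=\sup_x|P(X\le x)-\Phi(x)|.
\]
All probabilities are computed under $H_0$. Limits are taken along an arbitrary sequence of models, in which $k$, the numbers of categories, the sample sizes, the probabilities and the weights may all change. It is not assumed that $k\to\infty$.

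\section{The test statistic}\label{stat}

Assume that $n_{1r},n_{2r}\ge2$, and put
\[
n_r=n_{1r}+n_{2r},\qquad \nu_r=\min(n_{1r},n_{2r}),\qquad t_r=\tr(\Sigma_r^2).
\]
The estimator of $\|\bpi_{1r}-\bpi_{2r}\|^2$ used in \cite{AJA} is
\[
T_r=\sum_{j=1}^{d_r}\left\{\frac{(n_{1rj})_2}{(n_{1r})_2}+\frac{(n_{2rj})_2}{(n_{2r})_2}-\frac{2n_{1rj}n_{2rj}}{n_{1r}n_{2r}}\right\}.
\]
Under $H_0$ it has mean zero and variance $\kappa_rt_r$, where
\[
\kappa_r=\frac2{(n_{1r})_2}+\frac2{(n_{2r})_2}+\frac4{n_{1r}n_{2r}}
=\frac{2(n_r-1)(n_r-2)}{(n_{1r})_2(n_{2r})_2}\asymp\nu_r^{-2}.
\]
For nonrandom weights $w_r>0$, let
\[
S=\sum_{r=1}^kw_rT_r,\qquad \sigma_r^2=w_r^2\kappa_rt_r,\qquad \sigma^2=\var(S)=\sum_{r=1}^k\sigma_r^2 .
\]
Let $m_{rj}=n_{1rj}+n_{2rj}$ be the pooled counts. An unbiased estimator of $t_r$ is
\[
\hat t_r=\frac1{(n_r)_4}\sum_j(m_{rj})_2\Big\{(n_r-m_{rj})_2+\sum_{l\ne j}(m_{rl})_2\Big\}.
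\]
The multinomial family is complete, so this is the only unbiased estimator based on the pooled counts. In particular it is the one used in Test 3 of \cite{AJA}. Define
\[
v_r=w_r^2\kappa_r\hat t_r,\qquad V=\sum_{r=1}^kv_r,\qquad W=S/\sqrt V,
\]
with $W=0$ if $V=0$. For equal weights, $S/\sigma$ is the statistic in Theorem 1 of \cite{AJA}, and $W$ is the statistic of Test 3.

Normality can fail because a group moves in large jumps, or because it has a large chi-square component. These two effects are measured by the two terms of
\[
z_r=h_r^4\left\{\nu_r^2\,\tr(\Sigma_r^2)+\nu_r^4\,\tr(\Sigma_r^4)\right\},\qquad h_r=w_r\kappa_r/2 .
\]
With $\tilde m_{rj}=\min(m_{rj},n_r-m_{rj})$, an empirical counterpart of $z_r$ is
\[
\hat z_r=h_r^4\Big\{(\nu_r/n_r)^2\sum_j(\tilde m_{rj})_2+(\nu_r/n_r)^4\sum_j(\tilde m_{rj})_4\Big\}.
\]

\section{Asymptotic null distribution of the test statistic}\label{null}

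\subsection{Estimated variance}

For a set $I$ of groups, write $\sigma_I^2=\sum_{r\in I}\sigma_r^2$. Define
\begin{align*}
\Lambda&=\min_{I:\ \sigma_I>0}\left\{\frac{(\sum_{r\in I}z_r)^{1/2}}{\sigma_I^2}
+\sum_{r\notin I}\min\left(\frac{\sigma_r^2}{\sigma_I^2},\ n_r^2t_r\right)\right\},\\
\hat\lambda&=\left\{\sum_{r=1}^k\min\left(\frac{v_r}V,\ \frac{\hat z_r}{V^2}\right)\right\}^{1/2},
\end{align*}
with $\hat\lambda=1$ if $V=0$. An asterisk, as in $P^*$, $E^*$, $\var^*$ and $\rho^*$, indicates conditioning on all the pooled counts.

\begin{theorem}\label{main}
Suppose that $H_0$ is true, that $n_{1r},n_{2r}\ge2$ for all $r$, and that $\sigma>0$. Then
\[
\rho^*(W)\le C\hat\lambda,\qquad \rho(W)\le C\Lambda .
\]
Along any sequence of such models, the following statements are equivalent:
\[
{\rm(a)}\ W\law Z;\qquad {\rm(b)}\ \hat\lambda\prob0;\qquad
{\rm(c)}\ \Lambda\to0;\qquad {\rm(d)}\ \rho^*(W)\prob0 .
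\]
\end{theorem}

\begin{remark}\rm
The assumption $\sigma>0$ only excludes the case in which every $\bpi_r$ is a point mass. Condition (c) asks for a set $I$ of groups that satisfies a Lyapunov condition. The remaining groups must be jointly negligible, either through their variance or through their probability of contributing at all. Indeed, $P(T_r\ne0)\lesssim n_r^2t_r$.
\end{remark}

\begin{remark}\rm
The conditional law of $W$ is its permutation distribution within groups. So the equivalence of (a) and (d) says that the normal $p$-value is asymptotically uniform only when it agrees asymptotically with the exact permutation $p$-value. The quantity $\hat\lambda$ is computed from the pooled counts, without resampling.
\end{remark}

\subsection{Known variance}

The population version of $\hat\lambda$ is
\[
\lambda=\left\{\sum_{r=1}^k\min\left(\frac{\sigma_r^2}{\sigma^2},\ \frac{z_r}{\sigma^4}\right)\right\}^{1/2}.
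\]

\begin{theorem}\label{known}
Under the assumptions of Theorem \ref{main}, $\rho(S/\sigma)\le C\lambda$. Moreover, $S/\sigma\law Z$ if and only if $\lambda\to0$.
\end{theorem}

\begin{corollary}\label{three}
Suppose in addition that $\lambda\to0$. Then the variance estimators of Tests 1--3 in \cite{AJA}, with the term of group $r$ weighted by $w_r^2$, are ratio consistent, and the three studentized statistics converge in law to $Z$. For Test 1 we need $\nu_r\ge4$, so that its estimator is defined.
\end{corollary}

If the trace condition of \cite{AJA} is retained, the two criteria coincide and involve only the design.

\begin{corollary}\label{trace}
Under the assumptions of Theorem \ref{main}, suppose that $t_r\ge\delta$ for all $r$, where $\delta>0$ is fixed. Put $\gamma_r=w_r/\nu_r$. Then, for a constant $C_\delta$ depending only on $\delta$,
\[
\rho(W)+\rho(S/\sigma)\le C_\delta\,\frac{(\sum_r\gamma_r^4)^{1/2}}{\sum_r\gamma_r^2}.
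\]
Each of $W$ and $S/\sigma$ converges in law to $Z$ if and only if $\max_r\gamma_r^2/\sum_r\gamma_r^2\to0$.
\end{corollary}

\section{Application to three designs}\label{designs}

\subsection{Unequal sample sizes}

Let $t_r\ge\delta$ for all $r$. For equal weights, Corollary \ref{trace} shows that normality holds exactly when
\[
(\min_r\nu_r)^2\sum_r\nu_r^{-2}\to\infty .
\]
For comparable sample sizes, as in \cite{AJA}, the error is $O(k^{-1/2})$. With the weights $w_r=\nu_r$, it is $O(k^{-1/2})$ for all sample sizes.

This order is attained. Take $w_r=1$, $n_{1r}=n_{2r}=2$ and $\bpi_r=(1/2,1/2)^\top$. The $T_r$ are identically distributed and centered, with support $\{-1,0,2\}$. By the local limit theorem, $P(S=0)\asymp k^{-1/2}$. Hence $\rho(W)$ and $\rho(S/\sigma)$ are at least $ck^{-1/2}$.

\subsection{Many categories}

Let all sample sizes equal $\nu$, let the weights be equal, and let each $\bpi_r$ be uniform on $d$ categories. Then $t_r\asymp d^{-1}$ and $\tr(\Sigma_r^4)\asymp d^{-3}$, so
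\[
\Lambda^2\asymp \frac d{k\nu^2}+\frac1{kd}.
\]
Thus $W\law Z$ if and only if $kd\to\infty$ and $k\nu^2/d\to\infty$.

\subsection{A rare outcome}

Take equal weights and $k$ groups with $n_{1r}=n_{2r}=k$ and $\bpi_r=(1/2,1/2)^\top$. Add one group with two observations per sample and probabilities $(1-k^{-1/4},k^{-1/4})^\top$. Taking $I$ to be the first $k$ groups gives $\Lambda\lesssim k^{-1/2}$, so $W\law Z$.

On the other hand, $\sigma_I^2\asymp k^{-1}$ and $\sigma^2\asymp k^{-1/2}$, while the added group contributes zero with probability tending to one. Therefore $S/\sigma\prob0$ and $V/\sigma^2\prob0$. Test 3 is asymptotically correct here, although its numerator divided by $\sigma$ is not asymptotically standard normal and its variance estimator is not ratio consistent. In particular, $\lambda\to0$ is strictly stronger than $\Lambda\to0$.

\section{Conclusions}\label{concl}

For independent samples of size at least two, the null distribution of the statistic of \cite{AJA} is asymptotically standard normal exactly when $\lambda\to0$ if the true variance is used, and exactly when $\Lambda\to0$ if the pooled estimator is used. These two quantities also bound the respective errors. For Tests 1 and 2 we have proved a sufficient condition only. The behavior under alternatives has not been studied here.

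\section{Appendix}

Subsection \ref{aux} states five lemmas about a single group. Subsection \ref{tools} records the published results that are used. Subsection \ref{proofs} proves the theorems, the corollaries and then the lemmas.

\subsection{Results for a single group}\label{aux}

The index $r$ is dropped in the lemmas and their proofs, so there $\sigma^2$ means $\sigma_r^2$. By symmetry, take $n_1=\nu$. Given the pooled counts, regard the observations as $n$ items lying in cells $B_j$ of sizes $m_j$. The first sample is a uniformly chosen subset of $\nu$ items, with indicators $L_1,\ldots,L_n$. For a function $F$ of these labels, $F^{ab}$ is its value after $L_a$ and $L_b$ are exchanged.

Let $Y=2T/\kappa$, so that $wT=hY$. Let $K_2,K_3,K_4$ be the cumulants of $Y$ under $P^*$. Put
\[
p=\frac{\nu-1}{n-2}\asymp\frac\nu n,\qquad e_s=\sum_j(\tilde m_j)_s,\qquad
m_*=\max_j\tilde m_j,\qquad \mu=\frac{\nu m_*}n,
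\]
and $\zeta=\hat z/h^4=(\nu/n)^2e_2+(\nu/n)^4e_4$. Let $\tilde B_j$ be $B_j$ if $m_j\le n/2$, and its complement otherwise. Finally, let
\[
Q(B)=\sum_{a,b\in B,\ a\ne b}(L_a-p)(L_b-p).
\]

\begin{lemma}\label{L1}
We have $E^*Y=0$, $v=h^2K_2$ and
\begin{equation}\label{eigen}
\sum_{a<b}(Y^{ab}-Y)=-2(n-1)Y .
\end{equation}
Up to additive terms that do not depend on the labels, $Y$ equals both $\sum_jQ(B_j)$ and $\sum_jQ(\tilde B_j)$. Moreover, $K_2\asymp(\nu/n)^2e_2$. If $K_2=0$ then $\zeta=0$, and otherwise
\begin{equation}\label{orders}
\mu^2\lesssim K_2\lesssim\zeta\lesssim K_2(1+\mu^2).
\end{equation}
\end{lemma}

\begin{lemma}\label{L2}
Define
\[
\Gamma=\frac{\sum_{a<b}(Y^{ab}-Y)^2}{4(n-1)},\qquad
\Gamma'=\frac{\sum_{a<b}(Y^{ab}-Y)|Y^{ab}-Y|}{4(n-1)} .
\]
Then $E^*\Gamma=K_2$, $E^*\Gamma'=0$ and $\var^*(\Gamma)+\var^*(\Gamma')\lesssim\zeta$. Also,
\[
E^*Y^4\lesssim K_2(1+K_2),\qquad K_4\le C(K_2\sqrt\zeta+\zeta).
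\]
\end{lemma}

Call the pooled counts \emph{exceptional} if $n_1=n_2\ge3$ and every nonzero $m_j$ equals 2. Let $\tau=(n_1-n_2)^2/(n-4)^2$, with $\tau=1$ if $n=4$. Then $0\le\tau\le1$, and $\tau=1$ when $\nu=2$.

\begin{lemma}\label{L3}
{\rm(a)} If $K_2>0$, then $K_3<0$ for exceptional counts and $K_3>0$ for all other counts.

{\rm(b)} If $K_2>0$, then
\[
\frac{K_3}{K_2}\ge c\sum_j\frac{(\tilde m_j)_2}{e_2}\,\beta_j-\frac Cn,\qquad
\beta_j=\tau\Big(1-\frac{2\tilde m_j}n\Big)^2+\frac{(\nu-2)(\tilde m_j-2)}n .
\]

{\rm(c)} For every $R\ge0$, with both ratios read as zero when $K_2=0$,
\[
E\frac{K_3}{(K_2+R)^{3/2}}\ge\frac13E\frac{|K_3|}{(K_2+R)^{3/2}} .
\]
\end{lemma}

\begin{lemma}\label{L4}
{\rm(a)} $E^*[Y^2\one(|Y|>c)]\ge cK_2$.

{\rm(b)} There is an absolute constant $c_0>0$ with the following property. For each $A>0$ there is $\delta>0$ such that the inequalities $0<K_2^2\le A\zeta$ and $K_3^2\le\delta K_2\zeta$ imply $K_4\le-c_0\zeta$.
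\end{lemma}

For the last lemma, put $\tilde\pi_j=\min(\pi_j,1-\pi_j)$, $\pi_*=\max_j\tilde\pi_j$, $\phi=h\nu\pi_*$ and $\theta=\min(1,n^2t)$.

\begin{lemma}\label{L5}
Suppose that $t>0$.

{\rm(a)} $\sigma^2\asymp h^2\nu^2t$, $\pi_*^2\lesssim t$, $\phi^2\lesssim\sigma^2$ and $E\hat z\lesssim z\lesssim\sigma^2(h^2+\phi^2)$. Also, $Ee_2\lesssim n^2t$ and $P(v>0)\lesssim\theta$.

{\rm(b)} $\var(v)\lesssim\sigma^2\sqrt z+z$ and $\var(v)/\sigma^4\lesssim(n^2t)^{-1/2}+(n^2t)^{-1}$.

{\rm(c)} $P(c\sigma^2/\theta\le v\le C\sigma^2/\theta)\ge c\theta$.
\end{lemma}

\subsection{Published results used in the proofs}\label{tools}

\begin{itemize}
\item (\cite[Theorem 2.1]{SZ}.) Let $(X,X')$ be an exchangeable pair with finite variance, and put $\Delta=X-X'$. If $E(\Delta\mid X)=\gamma X$ with $0<\gamma<1$, then
\begin{equation}\label{SZ}
\rho(X)\le E\Big|1-\frac{E(\Delta^2\mid X)}{2\gamma}\Big|+\frac1\gamma E\big|E(\Delta|\Delta|\mid X)\big| .
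\end{equation}
\item (The spectral gap of the Bernoulli--Laplace model, \cite{DS}.) Every function $F$ of the labels satisfies
\begin{equation}\label{gap}
\var^*(F)\le\frac1{2n}\sum_{a<b}E^*(F^{ab}-F)^2 .
\end{equation}
\item (\cite[Theorem 4]{Ho}.) The mean of a continuous convex function of a sample sum from a finite population is no larger for sampling without replacement than for sampling with replacement.
\item (See \cite[Chapter XV]{Fe}.) By Cram\'er's theorem, two independent variables with a normal sum are both normal, possibly degenerate. By Feller's theorem, if a sum of independent centered variables with total variance one converges in law to $Z$, and the largest variance tends to zero, then the Lindeberg condition holds.
\end{itemize}

\subsection{Proofs}\label{proofs}

Groups with $t_r=0$ contribute nothing to any of the quantities above and are discarded. We write $S_I$ and $V_I$ for the sums restricted to $I$, and $\chi_I=(\sum_{r\in I}z_r)^{1/2}/\sigma_I^2$. Lemma \ref{L5} gives
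\begin{equation}\label{conc}
E\Big(\sum_{r\in I}\hat z_r\Big)^{1/2}\lesssim\chi_I\sigma_I^2,\qquad
\var(V_I)\lesssim(\chi_I+\chi_I^2)\sigma_I^4 .
\end{equation}
If $R$ is independent of $X$, with mean zero and variance $u\le1$, then
\begin{equation}\label{smooth}
\rho(\sqrt{1-u}\,X+R)\le\rho(X)+Cu .
\end{equation}
This is trivial for $u>1/2$. For $u\le1/2$, condition on $R$ and expand $\Phi((x-R)/\sqrt{1-u})$ to second order in $R$.

\medskip
\noindent{\bf Proof of Theorem \ref{main}}

\noindent\emph{The upper bounds.}
Condition on the pooled counts, and take $I$ with $V_I>0$. For each $r\in I$ and each pair of items in group $r$, select that pair with probability $\gamma/\{2(n_r-1)\}$. Here $\gamma$ is small enough for these probabilities to add up to at most one, and with the remaining probability no pair is selected. Exchange the labels of the selected pair.

This defines an exchangeable pair for $X=S_I/\sqrt{V_I}$. Given the labels, the means of $\Delta$, $\Delta^2$ and $\Delta|\Delta|$ are
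\[
\gamma X,\qquad \frac{2\gamma}{V_I}\sum_{r\in I}h_r^2\Gamma_r,\qquad
-\frac{2\gamma}{V_I}\sum_{r\in I}h_r^2\Gamma'_r ,
\]
the first by \eqref{eigen}. The groups are conditionally independent, so \eqref{SZ}, Lemma \ref{L2} and \eqref{smooth} give
\begin{equation}\label{cond}
\rho^*\Big(\frac{S_I}{\sqrt{V_I}}\Big)\lesssim\frac{(\sum_I\hat z_r)^{1/2}}{V_I},\qquad
\rho^*(W)\lesssim\frac{(\sum_I\hat z_r)^{1/2}}{V_I}+\frac{V-V_I}V .
\end{equation}

To prove the first bound, assume $\hat\lambda^2\le1/2$ and take $I=\{r:\hat z_r\le v_rV\}$. Then $V-V_I\le\hat\lambda^2V$ and $\sum_I\hat z_r\le\hat\lambda^2V^2$, so $\rho^*(W)\lesssim\hat\lambda$.

For the second, take a nonrandom $I$, and assume $\chi_I\le1$. By \eqref{conc}, $P(V_I<\sigma_I^2/2)\lesssim\chi_I$. Off this event, $(V-V_I)/V\le2\sum_{r\notin I}\min(1,v_r/\sigma_I^2)$. Lemma \ref{L5}(a) shows that
\begin{equation}\label{trunc}
E\min(1,v_r/b)\lesssim\min(\sigma_r^2/b,\theta_r),\qquad b>0 .
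\end{equation}
Taking expectations in \eqref{cond} proves $\rho(W)\lesssim\Lambda$.

It follows that (b)$\Rightarrow$(d)$\Rightarrow$(a) and (c)$\Rightarrow$(a). It remains to prove (a)$\Rightarrow$(b)$\Rightarrow$(c).

\medskip
\noindent\emph{Proof that {\rm(a)} implies {\rm(b)}.}
Since $Z$ has no atom, $P(V=0)\to0$. Hence $EW^2=P(V>0)\to1$, and $W^2$ is uniformly integrable. Put
\[
\alpha_r=h_r/\sqrt V,\qquad X_r=\alpha_rY_r,\qquad x_r=v_r/V=\alpha_r^2K_{2r},\qquad y_r=\hat z_r/V^2=\alpha_r^4\zeta_r,
\]
all being zero if $V=0$. Then $W=\sum_rX_r$ and $\sum_rx_r\le1$.

\emph{Step 1: very large jumps carry little variance.}
For $s\ge4$, consider the disjoint events
\[
\{|X_r|>s\}\cap\Big\{\max_{r'\ne r}|X_{r'}|\le s,\ |W-X_r|\le s/2\Big\},\qquad 1\le r\le k.
\]
On the $r$th event, $|W|\ge|X_r|/2$. Under $P^*$, the second set is independent of $X_r$ and has probability at least $1-5/s^2\ge1/2$. Therefore
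\[
\sum_rE[X_r^2\one(|X_r|>s)]\le8E[W^2\one(|W|>s/2)].
\]
Lemma \ref{L4}(a) gives $x_r\one(\alpha_r>M)\lesssim E^*[X_r^2\one(|X_r|>cM)]$. Consequently,
\begin{equation}\label{large}
\lim_{M\to\infty}\limsup E\sum_rx_r\one(\alpha_r>M)=0 .
\end{equation}

\emph{Step 2: moments of truncated sums.}
For integers $M\ge1$, let $W_M=\sum_rX_r\one(\alpha_r\le M)$. By Lemma \ref{L2},
\begin{equation}\label{four}
E^*X_r^4\lesssim M^2x_r\quad\mbox{when }\alpha_r\le M,
\end{equation}
so $EW_M^4\lesssim M^2$. Every subsequence has a further subsequence along which $W_M\law Z_M$ for every $M$, and it suffices to prove (b) along such a subsequence. Then $EW_M^3\to EZ_M^3$ and $\liminf EW_M^4\ge EZ_M^4$. By \eqref{large}, $Z_M\law Z$ as $M\to\infty$.

Let $f$ be convex and of at most linear growth. Under $P^*$, the variable $W-W_M$ is centered and independent of $W_M$. Hence $Ef(W_M)\le Ef(W)$, and in the limit $Ef(Z_M)\le Ef(Z)$. Letting $f(x)$ increase to $x^4$ gives $EZ_M^4\le3$. Uniform integrability of $Z_M^3$ and Fatou's lemma now show that
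\begin{equation}\label{moments}
EZ_M^3\to0,\qquad EZ_M^4\to3\qquad(M\to\infty).
\end{equation}

\emph{Step 3: the conditional skewness vanishes.}
We have $EW_M^3=\sum_rE[\alpha_r^3K_{3r}\one(\alpha_r\le M)]$. If $n_{1r}\ne n_{2r}$, then $K_{3r}\ge0$ by Lemma \ref{L3}(a). If $n_{1r}=n_{2r}$ and $K_{2r}>0$, then $K_{2r}\ge c$ by Lemma \ref{L1}, and so $\alpha_r\le C$. For large $M$ the indicator can therefore be dropped from such a term, and Lemma \ref{L3}(c) applies conditionally on the other groups, with $R=(V-v_r)/h_r^2$. Thus, for $M$ larger than an absolute constant,
\[
E\sum_r\alpha_r^3|K_{3r}|\one(\alpha_r\le M)\le3EW_M^3 .
\]
The left side increases with $M$, so \eqref{moments} yields
\begin{equation}\label{skew}
E\sum_r\alpha_r^3|K_{3r}|\one(\alpha_r\le M)\to0\qquad\mbox{for each fixed }M .
\end{equation}

\emph{Step 4: the fourth moment.}
Fix $M$ and $\eta\in(0,1)$, and take $\delta$ from Lemma \ref{L4}(b) with $A=\eta^{-2}$. Divide the groups with $x_r>0$ and $\alpha_r\le M$ into three random classes.
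\begin{itemize}
\item $I_1$ consists of those with $y_r\le\eta^2x_r$. By Lemma \ref{L2}, $\alpha_r^4K_{4r}\le C\eta x_r$ in this class.
\item $I_2$ consists of those with $y_r>\eta^2x_r$ and $K_{3r}^2>\delta K_{2r}\zeta_r$. Here $\eta\sqrt\delta\,x_r\le\alpha_r^3|K_{3r}|$. So $E\sum_{I_2}x_r\to0$ by \eqref{skew}, and $E\sum_{I_2}\alpha_r^4K_{4r}\le o(1)$ by \eqref{four}.
\item $I_3$ consists of the rest. Here $y_r>\eta^2x_r^2$, so Lemma \ref{L4}(b) gives $\alpha_r^4K_{4r}\le-c_0y_r$.
\end{itemize}
Conditional cumulants add, and $E^*W_M^2\le1$. Hence
\[
EW_M^4\le3+C\eta+o(1)-c_0E\sum_{I_3}y_r .
\]
On the other hand,
\[
\hat\lambda^2\le\one(V=0)+\sum_rx_r\one(\alpha_r>M)+\eta^2+\sum_{I_2}x_r+\sum_{I_3}y_r .
\]
Take expectations and the upper limit, then let $\eta\to0$, and finally let $M\to\infty$. By \eqref{large} and \eqref{moments}, $E\hat\lambda^2\to0$.

\medskip
\noindent\emph{Proof that {\rm(b)} implies {\rm(c)}.}
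Since $\hat\lambda\le1$, we have $E\hat\lambda^2\to0$ and $P(V=0)\to0$. Let $b$ be a median of $V$, which is eventually positive. The event $V-v_r\le b$ is independent of group $r$ and has probability at least $1/2$. Therefore
\begin{equation}\label{psi}
\sum_rE\psi_r\le2E\hat\lambda^2\to0,\qquad
\psi_r=\min\Big\{\frac{v_r}{v_r+b},\frac{\hat z_r}{(v_r+b)^2}\Big\}.
\end{equation}
By Lemma \ref{L5}(b), there is an absolute constant $C_0\ge1$ such that $n_r^2t_r\ge C_0$ implies $P(v_r>\sigma_r^2/2)>1/2$, and hence $\sigma_r^2\le2b$. If $n_r^2t_r<C_0$, then $\sigma_r^2/\theta_r\lesssim h_r^2$ by Lemma \ref{L5}(a). In both cases, $\sigma_r^2/\theta_r\lesssim b+h_r^2$.

Fix $\varepsilon\in(0,1)$ and put $I=\{r:h_r^2\le\varepsilon b\}$. Let $r\notin I$. On the event in Lemma \ref{L5}(c) we have $v_r+b\lesssim h_r^2/\varepsilon$. Since $\hat z_r\gtrsim h_r^2v_r$ by \eqref{orders}, on that event $\psi_r\gtrsim\varepsilon\min\{1,\sigma_r^2/(\theta_rb)\}$. So \eqref{psi} gives
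\[
\sum_{r\notin I}\min(\theta_r,\sigma_r^2/b)\to0 .
\]
By \eqref{trunc}, $(V-V_I)/b\prob0$. Thus $P(V_I\ge b/2)\ge1/3$ eventually, and Markov's inequality gives $\sigma_I^2\ge b/6$. Every minimum in the last display is eventually below one, so $\theta_r$ can be replaced there by $n_r^2t_r$. Hence
\begin{equation}\label{outside}
\sum_{r\notin I}\min(\sigma_r^2/\sigma_I^2,\,n_r^2t_r)\to0 .
\end{equation}

We claim that eventually $\phi_r^2\le C_1^2\varepsilon b$ for all $r\in I$, where $C_1$ is a large absolute constant. If this fails for some $r\in I$, then $\nu_r\pi_{*r}>C_1$. For large $C_1$ this implies $n_r^2t_r\ge C_0$, so $\sigma_r^2\le2b$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $m_{*r}\ge n_r\pi_{*r}/2\ge4$ and $v_r\le8b$. On this event $v_r\gtrsim\phi_r^2$ and $\hat z_r\gtrsim\phi_r^4$. Hence $E\psi_r\gtrsim\varepsilon^2$, which by \eqref{psi} cannot happen infinitely often. This proves the claim.

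Lemma \ref{L5}(a) now gives $\sum_Iz_r\lesssim\varepsilon b\sigma_I^2\lesssim\varepsilon\sigma_I^4$. Together with \eqref{outside}, this shows that $\limsup\Lambda\lesssim\sqrt\varepsilon$. As $\varepsilon$ is arbitrary, (c) follows. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{known}}\hspace{2pt}
For the upper bound, assume $\lambda^2\le1/2$ and take $I=\{r:z_r\le\sigma_r^2\sigma^2\}$. Then $1-\sigma_I^2/\sigma^2\le\lambda^2$ and $\chi_I\le2\lambda$. With $u=V_I/\sigma_I^2$, uniformly in $x$,
\[
\Big|P^*(S_I\le x\sigma_I)-\Phi(x)+\tfrac12(u-1)x\Phi'(x)\Big|
\lesssim(u-1)^2+\frac{(\sum_I\hat z_r)^{1/2}}{\sigma_I^2}.
\]
This is trivial if $|u-1|>1/2$. Otherwise it follows from \eqref{cond} and a Taylor expansion of $\Phi(x/\sqrt u)$ at $u=1$. Since $Eu=1$, \eqref{conc} gives $\rho(S_I/\sigma_I)\lesssim\lambda$, and \eqref{smooth} gives $\rho(S/\sigma)\lesssim\lambda$.

For the converse, rescale the weights so that $\sigma=1$, and suppose that $S\law Z$. Let $J$ be any sequence of nonrandom sets of groups. Subsequential limits of $S_J$ and $S-S_J$ are independent and centered, and they are normal by Cram\'er's theorem. Their variances add up to one and are at most the limits of $\sigma_J^2$ and $1-\sigma_J^2$. Thus
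\begin{equation}\label{cramer}
S_J/\sigma_J\law Z\quad\mbox{whenever $\sigma_J$ is bounded away from zero.}
\end{equation}

First apply \eqref{cramer} to a single group $r$ with $\sigma_r$ bounded away from zero. Suppose that $n_r^2t_r$ is bounded along a subsequence. By Lemma \ref{L5}(a), there is a fixed $K$ with $P(e_{2r}\le K)\ge1/2$. The number of partitions of $n_r$ with $e_{2r}\le K$ is bounded in terms of $K$. For each of them, Lemma \ref{L1} shows that $Y_r$ is a function of at most $K$ labels. So $T_r$ has an atom whose mass is bounded away from zero, contradicting \eqref{cramer}.

Hence $n_r^2t_r\to\infty$, and $v_r/\sigma_r^2\prob1$ by Lemma \ref{L5}(b). Theorem \ref{main}, applied to this group alone, gives $z_r/\sigma_r^4\to0$. We have shown that $\max\{z_r/\sigma_r^4:\sigma_r>\delta\}\to0$ for each fixed $\delta>0$, an empty maximum being zero. The same is then true for some sequence $\delta\to0$. For that sequence put $J=\{r:\sigma_r\le\delta\}$. We get $\sum_{r\notin J}z_r\to0$.

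Along subsequences with $\sigma_J\to0$, this already gives $\lambda\to0$. Along those with $\sigma_J$ bounded away from zero, \eqref{cramer}, Feller's theorem and Lemma \ref{L4}(a) give, for every $\varepsilon>0$,
\[
\sum_{r\in J}\sigma_r^2\one(h_r>\varepsilon)\lesssim\sum_{r\in J}E[w_r^2T_r^2\one(|w_rT_r|>c\varepsilon)]\to0 .
\]
The other groups in $J$ satisfy $z_r\lesssim\sigma_r^2(\varepsilon^2+\delta^2)$ by Lemma \ref{L5}(a). Hence $\limsup\lambda^2\lesssim\varepsilon^2$, and so $\lambda\to0$. $\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{three}}\hspace{2pt}
In each test, the estimator of $\sigma_r^2$ is $w_r^2\kappa_r$ times a convex combination of one-sample or two-sample $U$-statistics with the kernel \eqref{kernel} below. It is nonnegative and unbiased. The bound \eqref{Uvar} holds for these $U$-statistics with $\nu$ in place of $n$, so the variance of the estimator is at most $C(\sigma_r^2\sqrt{z_r}+z_r)$. Take $I=\{r:z_r\le\sigma_r^2\sigma^2\}$. The sum of the estimators over $I$ has variance at most $C\lambda\sigma^4$, and the sum over the other groups has mean at most $\lambda^2\sigma^2$. Ratio consistency follows, and Slutsky's theorem completes the proof. $\Box$

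\medskip
\noindent{\bf Proof of Corollary \ref{trace}}\hspace{2pt}
Since $\tr(\Sigma_r)\le1$, we have $\delta\le t_r\le\|\Sigma_r\|\le1$. Thus, up to factors depending only on $\delta$, $\sigma_r^2$ is of order $\gamma_r^2$ and $z_r$ is of order $\sigma_r^4$. So $\lambda$ is of order $(\sum\gamma_r^4)^{1/2}/\sum\gamma_r^2$, and $\Lambda$ is at most of this order. This quantity tends to zero exactly when $\max\gamma_r^2/\sum\gamma_r^2$ does.

Finally, suppose that $\Lambda\to0$. Since $n_r^2t_r\ge16\delta$, a minimizing set $I$ satisfies $\sum_{r\notin I}\sigma_r^2/\sigma_I^2\to0$ and $\max_{r\in I}\sigma_r^2/\sigma_I^2\to0$. Hence $\max_r\sigma_r^2/\sigma^2\to0$. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{L1}}\hspace{2pt}
Let $\Omega=(\omega_{ab})$ have zero diagonal. For $a\ne b$, let $\omega_{ab}$ be $1/(n_1)_2$ if $L_a=L_b=1$, be $1/(n_2)_2$ if $L_a=L_b=0$, and be $-1/(n_1n_2)$ otherwise. Then $T=\sum_j\sum_{a,b\in B_j}\omega_{ab}$.

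The rows of $\Omega$ sum to zero, so $E^*\omega_{ab}=0$. The total change in $\omega_{ab}$ over all transpositions is
\[
\sum_{s\ne a,b}(\omega_{sb}+\omega_{as}-2\omega_{ab})=-2(n-1)\omega_{ab},
\]
which proves \eqref{eigen}. Both $E^*T^2$ and $\kappa\hat t$ are unbiased for $\kappa t$. By completeness they coincide, so $v=h^2K_2$.

Comparing the three values of $\omega_{ab}$ shows that $\omega_{ab}-(\kappa/2)(L_a-p)(L_b-p)$ is constant for $a\ne b$. This gives the first representation of $Y$. With $y=\sum_{a\in B}(L_a-p)$,
\begin{equation}\label{Q}
Q(B)=y^2-(1-2p)y-|B|p(1-p).
\end{equation}
Since $\sum_a(L_a-p)=1-2p$, passing to the complement of $B$ replaces $y$ by $1-2p-y$. This changes $Q(B)$ by a constant and gives the second representation.

The $j$th term of $(n)_4\hat t$ lies between $(m_j)_2(n-m_j)_2$ and twice that number, and $(m_j)_2(n-m_j)_2\asymp n^2(\tilde m_j)_2$. Hence $K_2=4\hat t/\kappa\asymp(\nu/n)^2e_2$. The remaining claims follow from $e_4\le m_*^2e_2$ and from the fact that $K_2>0$ forces $m_*\ge2$. $\Box$

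\medskip
\noindent{\bf Proof of Lemma \ref{L2}}\hspace{2pt}
The two means follow from \eqref{eigen} and the exchangeability of $(Y,Y^{ab})$.

For $a\ne b$, let $A_{ab}\in\{0,1,2\}$ be the number of sets $\tilde B_j$ that contain both items, and let $A_{aa}=0$. Put $\ell_a=\sum_bA_{ab}\le n$, $\mu_a=p\ell_a$ and $\bar\mu=n^{-1}\sum_a\mu_a$. Then
\begin{equation}\label{deg}
A_{ab}>0\ \Rightarrow\ \mu_a\le2\mu_b,\qquad\quad p\sum_a\mu_a(1+\mu_a)^2\lesssim\zeta .
\end{equation}
The first claim is clear if no cell has more than $n/2$ items. If $m_1>n/2$, then $\ell_a=0$ on $B_1$, and $\tilde m_1-1\le\ell_a\le2(\tilde m_1-1)$ elsewhere. The second claim follows from $\sum_a\ell_a=e_2$ and $\sum_a\ell_a^3\le4\sum_j\tilde m_j(\tilde m_j-1)^3\lesssim e_2+e_4$.

Let $D_{ab}=\sum_{s\ne a,b}(A_{bs}-A_{as})(L_s-p)$. If $L_a=1$ and $L_b=0$, then $Y^{ab}-Y=2D_{ab}$. So $\Gamma$ and $\Gamma'$ have the form
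\[
F=\frac1{n-1}\sum_{a\ne b}L_a(1-L_b)f(D_{ab}),\qquad f(u)=u^2\ \mbox{ or }\ f(u)=u|u| .
\]
Given $L_a=1$ and $L_b=0$, the other labels form a simple random sample with sampling fraction exactly $p$. Hoeffding's comparison with sampling with replacement gives
\begin{equation}\label{D4}
E^*(D_{ab}^4\mid L_a=1,L_b=0)\lesssim(\mu_a+\mu_b)(1+\mu_a+\mu_b).
\end{equation}
Also, given the labels of any set of at most four items,
\begin{equation}\label{D2}
E^*(D_{ab}^2\mid\mbox{these labels})\lesssim1+\mu_a+\mu_b .
\end{equation}
Indeed, for $n\ge8$ the remaining sampling fraction is $p+O(1/n)\lesssim p$. The conditional mean of $D_{ab}$ is then $O(1)$, and its conditional variance is $O(\mu_a+\mu_b)$. For $n<8$, $D_{ab}$ is bounded.

Now exchange two items $x,y$ with $L_x=1$ and $L_y=0$. The terms of $F$ that involve $x$ or $y$ as an index add up, in absolute value, to at most
\[
R_{xy}=\frac1{n-1}\Big\{\sum_b(1-L_b)D_{xb}^2+\sum_aL_aD_{ay}^2\Big\}.
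\]
By the Cauchy--Schwarz inequality, \eqref{D4} and \eqref{deg},
\[
\sum_{x\ne y}E^*[L_x(1-L_y)R_{xy}^2]\lesssim\sum_{a\ne b}E^*[L_a(1-L_b)D_{ab}^4]\lesssim n\zeta .
\]
By exchangeability, the corresponding terms of $F^{xy}$ obey the same bound.

In every other term, $D_{ab}$ changes by at most $A'_{ab}=A_{ax}+A_{ay}+A_{bx}+A_{by}\le8$. The total change in these terms is therefore at most a constant times
\[
R'_{xy}=\frac1n\sum_{a,b\notin\{x,y\}}L_aA'_{ab}(1+|D_{ab}|).
\]
Expand the square, and in each product condition on the labels of $x$, $y$ and the two indices $a$. By \eqref{D2} and the Cauchy--Schwarz inequality, we may replace $1+|D_{ab}|$ by $(1+\mu_a+\mu_b)^{1/2}$ when bounding the second moment. By \eqref{deg} and concavity, the resulting sum is at most a constant times
\[
\sum_{s\in\{x,y\}}\Big\{(1+\mu_s+\bar\mu)^{1/2}\sum_{a\ne x,y}A_{as}L_a
+\frac{\ell_s}n\sum_{a\ne x,y}L_a(1+\mu_a+\mu_s)^{1/2}\Big\}.
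\]
Given $L_x=1$ and $L_y=0$, the first inner sum has second moment $O(\mu_s(1+\mu_s))$. The second has second moment at most $\nu pn(1+\bar\mu+\mu_s)$, by the Cauchy--Schwarz inequality. Consequently,
\[
\sum_{x\ne y}E^*[L_x(1-L_y)(R'_{xy})^2]\lesssim np\sum_s\mu_s(1+\mu_s)(1+\mu_s+\bar\mu)\lesssim n\zeta .
\]
The last step uses Chebyshev's sum inequality to replace $\bar\mu$ by $\mu_s$, and then \eqref{deg}. Now \eqref{gap} gives $\var^*(F)\lesssim\zeta$.

Finally, \eqref{eigen}, exchangeability and $u^2+uu'+u'^2\le\frac32(u^2+u'^2)$ give
\[
E^*Y^4=\frac1{4(n-1)}\sum_{a<b}E^*[(Y^{ab}-Y)\{(Y^{ab})^3-Y^3\}]\le3E^*(Y^2\Gamma).
\]
Hence $K_4\le3\{E^*Y^4\,\var^*(\Gamma)\}^{1/2}$. It follows that $E^*Y^4\lesssim K_2^2+\zeta$ and $K_4\le C(K_2\sqrt\zeta+\zeta)$. By \eqref{orders}, $\zeta\lesssim K_2(1+K_2)$. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{L3}}

\noindent\emph{An exact formula.}
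Put
\begin{gather*}
u_j=(m_j)_2\Big\{(n-m_j)_2+3\sum_{l\ne j}(m_l)_2\Big\},\qquad g_j=(m_j-2)(n-m_j-2),\\
U=\sum_ju_j,\qquad D=\sum_{i,j,l\ {\rm distinct}}(m_i)_2(m_j)_2(m_l)_2,\qquad G=\sum_ju_jg_j-D,\\
H=(n-4)^2U-4G=\sum_ju_j(n-2m_j)^2+4D,\qquad U_0=(n)_4\hat t .
\end{gather*}
Then $u_j\asymp n^2(\tilde m_j)_2$, $u_jg_j\ge0$ and $U_0\le U\le2U_0$. We prove that
\begin{equation}\label{third}
\frac{K_3}{K_2}=\frac{\Theta}{(n-1)U_0},\qquad
\Theta=U+\tau\frac{2n-3}{(n-2)^2}H+(1-\tau)\frac{n+1}{n-5}G,
\end{equation}
where the last term is omitted if $\nu=2$.

Let $\bxi_a$ be the indicator vector of the category of observation $a$, and let $g_{ab}=(\bxi_a-\bpi)^\top(\bxi_b-\bpi)$. Unconditionally, with the labels fixed, $T=\sum_{a\ne b}\omega_{ab}g_{ab}$. Only repeated pairs and triangles contribute to its third moment. With $\omega_3=\sum_{a\ne b}\omega_{ab}^3$,
\[
ET^3=4\omega_3Eg_{12}^3+8\,\tr(\Omega^3)\,\tr(\Sigma^3).
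\]
Let $u_j^\circ=\pi_j^2\{(1-\pi_j)^2+3\sum_{l\ne j}\pi_l^2\}$ and $D^\circ=\sum_{i,j,l\ {\rm distinct}}\pi_i^2\pi_j^2\pi_l^2$. Expanding in coordinates,
\begin{align*}
\tr(\Sigma^3)&=\sum_ju_j^\circ\pi_j(1-\pi_j)-D^\circ,\\
Eg_{12}^3&=\sum_ju_j^\circ(1-2\pi_j)^2+4D^\circ=\sum_ju_j^\circ-4\,\tr(\Sigma^3).
\end{align*}
For $n\ge6$, the statistics $U/(n)_4$ and $G/(n)_6$ are unbiased for $\sum_ju_j^\circ$ and $\tr(\Sigma^3)$. Completeness gives
\[
E^*T^3=4\omega_3\frac U{(n)_4}+8\{\tr(\Omega^3)-2\omega_3\}\frac G{(n)_6}.
\]
Here $\omega_3=(n_1)_2^{-2}+(n_2)_2^{-2}-2(n_1n_2)^{-2}$. The eigenvalues of $\Omega$ are $0$, $n/(n_1n_2)$, and $-1/(n_i)_2$ with multiplicity $n_i-1$, $i=1,2$. With $q=(n_1)_2(n_2)_2$, it follows that
\begin{align*}
\frac{2q^2\omega_3}{n-1}&=(n-2)^2+\tau(2n-3)(n-4)^2,\\
\frac{q^2\{\tr(\Omega^3)-2\omega_3\}}{(n-1)(n-4)}&=\tfrac14(1-\tau)(n-2)^2(n+1)-\tau(2n-3)(n-5).
\end{align*}
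(For fixed $n$, all four expressions are affine in $n_1n_2$, so it is enough to substitute $n_1=2$ and $n_1=n/2$.) Therefore
\begin{equation}\label{T3}
E^*T^3=\frac{2(n-1)(n-2)^2}{q^2(n)_4}\,\Theta .
\end{equation}
If $\nu=2$, both sides of \eqref{T3} are rational functions of $m_1,\ldots,m_d$, with denominators that depend only on $n$ and do not vanish for $n\ge4$. So \eqref{T3} extends to $n=4,5$. Dividing by $E^*T^2=\kappa U_0/(n)_4$ proves \eqref{third}.

\emph{Parts {\rm(a)} and {\rm(b)}.}
If $\nu=2$, both follow at once from \eqref{third}. Let $\nu\ge3$, and let $N$ be the number of cells of size two. Triples of these cells contribute $8(N)_3$ to $D$. We claim that
\begin{equation}\label{triples}
D-8(N)_3\le\tfrac34\sum_ju_jg_j .
\end{equation}
For distinct $j,l$, both different from $i$, there are $3(m_j)_2m_l$ ordered triples of items with two in $B_j$ and one in $B_l$. Also $n-m_i-2\ge\sum_{l\ne i,j}m_l$ when $m_j\ge2$. These two facts give
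\[
\sum_iu_ig_i\ge6\sum_{i,j,l\ {\rm distinct}}(m_i)_3(m_j)_2m_l .
\]
Consider a set $\{i,j,l\}$ with $m_i\ge m_j\ge m_l\ge2$ and $m_i\ge3$, and put $\Pi=(m_i)_2(m_j)_2(m_l)_2$. It contributes $6\Pi$ to $D$. On the right side above, its two terms with first index $i$ contribute
\[
6\Pi(m_i-2)\{(m_j-1)^{-1}+(m_l-1)^{-1}\}.
\]
This is at least $8\Pi$ unless all three sizes equal 3. In that case its six terms contribute $18\Pi$. This proves \eqref{triples}.

With $J=U-8(N)_3(n+1)/(n-5)$, we obtain
\begin{equation}\label{lower}
\Theta\ge\tau U+\tau\frac{2n-3}{(n-2)^2}H+(1-\tau)\Big\{J+\frac{n+1}{4(n-5)}\sum_ju_jg_j\Big\}.
\end{equation}
Suppose that $2N\le n-1$. Each cell of size two has $u_j\ge2\{(n-2)(n-3)+6(N-1)\}$, and $2N-4\le n-5$. Hence
\begin{equation}\label{J}
J\ge\sum_{j:\,m_j\ne2}u_j+2N(n-2)(n-1-2N)\ge0 .
\end{equation}
As $U>0$, we have $J>0$ unless $2N=n-1$. In that case $n$ is odd, so $\tau>0$. Either way, $\Theta>0$.

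Suppose that $2N=n$. Then $U=n^2(n-2)$, $\sum_ju_jg_j=0$ and
\[
J=-2n(n-2)^2/(n-5).
\]
If $n_1=n_2$, then $\Theta=J<0$. Otherwise $n\ge8$ and $\tau H\ge4U$, so $\Theta\ge8n^2-4n(n-2)>0$. This proves (a).

In all cases $J\ge-2U$. If $u_j>0$, then $(1-\tau)g_j\ge(\nu-2)(\tilde m_j-2)$, because
\[
1-\tau=\frac{4(\nu-2)(n-\nu-2)}{(n-4)^2}\ge\frac{2(\nu-2)}{n-4},\qquad g_j\ge\frac{(\tilde m_j-2)(n-4)}2 .
\]
Since $u_j/U\asymp(\tilde m_j)_2/e_2$, part (b) follows from \eqref{third} and \eqref{lower}.

\emph{Part {\rm(c)}.}
By (a), we may assume that $n_1=n_2\ge3$. Take an exceptional vector of positive probability, and move one item from an occupied cell $j$ to another occupied cell $i$. Call the result a neighbor. The move multiplies the probability by $2\pi_i/(3\pi_j)$. There are $\nu(\nu-1)\ge6$ neighbors. Pairing $(i,j)$ with $(j,i)$ shows that together they are at least four times as likely as the exceptional vector. Distinct exceptional vectors have distinct neighbors.

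In a neighbor, the cell of size three has $u_i=6n(n-4)$ and $g_i=n-5$. By \eqref{lower} and \eqref{J}, a neighbor satisfies
\[
\Theta\ge\tfrac32n(n-4)(n+5)\ge2n(n-2)^2/(n-5),\qquad n\ge6 .
\]
By \eqref{T3}, its $K_3$ is therefore at least the $|K_3|$ of the exceptional vector. The values of $U_0$ are $(n-4)(n^2+2n-6)$ for a neighbor and $n(n-2)^2$ for the exceptional vector. Their ratio, which is also the ratio of the values of $K_2$, is at most $1+2/n\le4/3$.

Since $4(3/4)^{3/2}>2$, the positive part of $K_3/(K_2+R)^{3/2}$ has at least twice the mean of its negative part. This proves (c). $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{L4}}\hspace{2pt}
(a) Suppose that $0<K_2\le c_1$, where $c_1$ is a small absolute constant. By \eqref{orders}, $\mu$ is small. As $\nu,m_*\ge2$, so are $\nu/n$, $m_*/n$ and $1/n$. Lemma \ref{L3}(b) then gives $K_3\ge c_2K_2$, with $c_2>0$ absolute. Lemma \ref{L2} gives $E^*Y^4\lesssim K_2$. The claim follows from
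\[
c_2K_2\le E^*|Y|^3\le\tfrac12c_2K_2+\big\{E^*[Y^2\one(|Y|>c_2/2)]\,E^*Y^4\big\}^{1/2}.
\]
If $K_2>c_1$, then simply $E^*[Y^2\one(Y^2>c_1/2)]\ge K_2/2$.

(b) By \eqref{orders}, we can choose $c_0$ so that $c_0\zeta\le K_2/4$ whenever $\mu\le1$. If the claim fails for some $A$, there is a sequence of sample sizes and counts with
\[
0<K_2^2\le A\zeta,\qquad K_3^2=o(K_2\zeta),\qquad K_4>-c_0\zeta .
\]
We pass to subsequences freely. For bounded $n$ there are only finitely many conditional laws, and $K_3\ne0$ for each of those with $K_2>0$. So $n\to\infty$. By \eqref{orders} and Lemma \ref{L3}(b),
\begin{equation}\label{beta}
K_2=O(1+\mu^2),\qquad \sum_j\frac{(\tilde m_j)_2}{e_2}\beta_j=o(1+\mu).
\end{equation}
If $\mu\to0$, then $\beta_j\ge1-o(1)$ uniformly over the cells with $\tilde m_j\ge2$, contradicting \eqref{beta}. So $\mu$ is bounded away from zero.

Take $i$ with $\tilde m_i=m_*$. Its weight $(m_*)_2/e_2\asymp\mu^2/K_2$ is bounded away from zero, so $\beta_i=o(\mu)$. If $\nu\ge3$ and $m_*\ge3$, then $\beta_i\ge\mu/9$. We may therefore assume that $m_*=2$ throughout or that $\nu=2$ throughout. In both cases $\mu\le1$, $K_2$ is bounded and $\beta_i\to0$. Let $\epsilon_1,\epsilon_2,\ldots$ be independent symmetric signs.

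Suppose that $m_*=2$. Then $\tau\to0$, so $p\to1/2$, and $e_2$ is bounded. Only the sets $\tilde B_j$ of size two contribute to $\sum_jQ(\tilde B_j)$, and their number is bounded. They are disjoint, except for the counts $(n-2,2)$, where two of them coincide. The labels of their items converge to independent fair Bernoulli variables. So $Y$ converges in law to $\epsilon_1$, or to $\frac12(\epsilon_1+\cdots+\epsilon_s)$ for some fixed $s\ge1$.

Suppose that $\nu=2$. Then $\tau=1$, so $m_i/n\to1/2$. By \eqref{beta}, the largest of the other proportions $m_j/n$ tends to $1/2$ or to $0$. Let $X$ and $X'$ be the categories of the two items in the first sample. By \eqref{Q},
\[
Y=2\{\one(X=X')-pm_X-pm_{X'}\}+\mbox{constant},\qquad p=1/(n-2).
\]
So $Y$ converges in law to $\epsilon_1$ in the first case and to $\epsilon_1/2$ in the second.

In every case $Y$ is uniformly bounded, so $K_4/K_2$ tends to $-2$ or to $-1/2$. Thus eventually $K_4\le-K_2/4\le-c_0\zeta$, a contradiction. $\Box$

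\medskip
\noindent{\bf Proof of Lemma \ref{L5}}\hspace{2pt}
(a) We have $\sigma^2=4h^2t/\kappa\asymp h^2\nu^2t$. The diagonal entries of $\Sigma$ are $\pi_j(1-\pi_j)\asymp\tilde\pi_j$. So $\sum_j\tilde\pi_j^s\lesssim\tr(\Sigma^s)$ for $s=2,4$, which gives $\pi_*^2\lesssim t$ and $\phi^2\lesssim\sigma^2$. The absolute row sums of $\Sigma$ are $2\pi_j(1-\pi_j)$, so $\|\Sigma\|\le2\pi_*$ and $\tr(\Sigma^4)\le4t\pi_*^2$. This gives the upper bound on $z$.

Each $\tilde m_j$ is at most a binomial variable with parameters $n$ and $\tilde\pi_j$. Hence $Ee_s\lesssim n^s\tr(\Sigma^s)$ for $s=2,4$. This bounds $E\hat z$ and $Ee_2$, and also $P(v>0)=P(e_2\ge2)$.

(b) By completeness, $\hat t$ is the $U$-statistic with kernel
\begin{equation}\label{kernel}
\tfrac14\{(\bxi_1-\bxi_2)^\top(\bxi_3-\bxi_4)\}^2 .
\end{equation}
This kernel lies in $[0,1]$ and has mean $t$, so its variance is at most $t$. Its conditional mean given one argument lies in $[0,\|\Sigma\|]$, and so has variance at most $t\|\Sigma\|$. The Hoeffding decomposition gives
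\begin{equation}\label{Uvar}
\var(\hat t\,)\lesssim t\|\Sigma\|/n+t/n^2 .
\end{equation}
The second claim follows from $\|\Sigma\|\le\sqrt t$. For the first, bound the right side of \eqref{Uvar} by $Ct(\|\Sigma\|^2+\nu^{-2})$, and use $v\asymp h^2\nu^2\hat t$ and $h^2\nu^2\|\Sigma\|^2\le\sqrt z$.

(c) By (b), $Ev^2\lesssim\sigma^4/\theta$. The Paley--Zygmund inequality gives $P(v\ge\sigma^2/2)\ge c\theta$. If $\theta<1$, then $v>0$ implies $v\gtrsim h^2\nu^2/n^2\asymp\sigma^2/\theta$. So in all cases $P(v\ge c\sigma^2/\theta)\ge c\theta$. Finally, Markov's inequality gives $P(v>C\sigma^2/\theta)\le\theta/C$, and it suffices to take $C$ large. $\Box$

\end{document}
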